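# Growth of Extreme Order Statistics under Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent samples with finite mean, the expected maximum can keep pace with any sublinear function of the sample size. Lower ranks face a barrier. Correa, Mallmann-Trenn and Romero proved that, for $\ell\ge2$, the expected $\ell$-th maximum can be $\Omega(g(n))$ exactly when $\sum_n g(n)/n^2<\infty$. This already fails for 1-dependent sequences.

We ask whether the barrier survives when the samples are coupled through a stationary Gaussian sequence. It does whenever the correlations $r_n$ tend to zero, however slowly: the rate $n/(\log n\log\log n)$ is impossible, and $n/(\log n(\log\log n)^{1.01})$ is attained. For rates with $g(n)/n$ non-increasing, the series test holds up to an arbitrarily high iterated logarithm. It holds exactly if $r_n=o(1/\log^*n)$.

The mechanism differs from the independent case, where the barrier comes from summing the expected second maximum against $1/n^2$. We show that this sum can diverge as soon as $r_n\log n$ is allowed to be unbounded, and we replace it by a maximal inequality that controls half of the scales. If the Gaussian sequence is only assumed ergodic, there is no barrier.

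## 1 Introduction

A basic question about a heavy-tailed sample is how quickly its largest values grow with its size. We study this question in the following model. Let $(Z_i)_{i\in\mathbb Z}$ be a stationary Gaussian sequence with mean $0$, variance $1$ and correlations $r_j=\mathbb E[Z_0Z_j]$. Given a distribution $F$ on $[0,\infty)$ with finite mean $\mu$, put

$$X_i=f(Z_i),\qquad f=F^{-1}\circ\Phi,$$

where $\Phi$ is the standard normal distribution function. The $X_i$ have marginal $F$ and a Gaussian copula. Let $M_\ell(n)=M_\ell^F(n)$ be the expectation of the $\ell$-th largest of $X_1,\dots,X_n$, with $M_\ell(n)=0$ for $n<\ell$.

Fix the sequence $Z$. We call a positive function $g$ *sustainable at rank $\ell$* if some finite-mean $F$ satisfies $\liminf_n M^F_\ell(n)/g(n)>0$. We call $g$ *regular* if $g(n)/n$ is non-increasing.

The independent case is completely understood. Downey [6] showed that $M_1(n)=o(n)$, and Correa and Romero [5] showed that every $g=o(n)$ is sustainable at rank $1$. Correa, Mallmann-Trenn and Romero [4] proved that a non-decreasing $g$ is sustainable at a rank $\ell\ge2$ if and only if

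$$\sum_n \frac{g(n)}{n^2}<\infty. \tag{1}$$

This difference between the first two ranks is fragile. If $X_i=\max(\xi_i,\xi_{i+1})$ with i.i.d. $\xi_i$, then the second maximum is at least $\max(\xi_2,\dots,\xi_n)$, so it sustains every sublinear rate. Slowly decaying Gaussian correlations also produce clusters of large values, and one might expect them to have the same effect. We show that they can speed up the second maximum at many scales, but not at all scales.

### 1.1 Additional Related Work

The classical boundary for Gaussian extremes is Berman's condition $r_n\log n\to0$, under which the maximum has the same limit law as for independent samples [2]. Mittal and Ylvisaker [12] found other limits when $r_n\log n$ has a positive limit, or tends to infinity under regularity assumptions. See also [10, Chapters 4–6].

Under $r_n\to0$ alone, Pickands [14] proved that $\max_{i\le n}Z_i\sim\sqrt{2\log n}$. This locates the tail probability of the maximum only up to a factor $n^{o(1)}$, which is too coarse to detect (1). Bounds on maxima under general dependence appear in [9, 8]. We know of no earlier version of the test (1) for dependent samples.

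Several of our tools are borrowed. Conditioning on the value at the maximizing index is the usual route to the density of a Gaussian maximum, and our spacing estimate is a variant of the anti-concentration argument in [3]. In Theorem 3, the split into short and long lags is Berman's, and the mixed Poisson limit is the mechanism behind [12].

**Applications.** The model arises in at least two settings.

1. **Auctions with correlated values.** The revenue of a second-price auction without reserve is $M_2(n)$. Our results bound the revenue growth that a fixed market can sustain when correlations fade with the distance between bidders.
2. **Long-memory data.** Monotone transforms of Gaussian sequences are a standard model for heavy-tailed time series. Corollary 1 applies without any knowledge of the memory parameter.

### 1.2 Overview of our Results

Let $\log^{(m)}$ be the $m$-fold iterate of $x\mapsto\max(1,\log x)$, and let $\log^*n$ be the least $m$ with $\log^{(m)}n=1$. For every fixed $\ell\ge2$ we obtain the following picture.

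| Assumption on $Z$ | Rates sustainable at rank $\ell$ | Result |
|---|---|---|
| $r_n=O(1/\log n)$ | Test (1) holds for all non-decreasing $g$ | Theorem 3 |
| $r_n=o(1/\log^*n)$ | Test (1) holds for regular $g$, and can fail for other $g$ | Theorems 2, 3 |
| $r_n\to0$ | Test (1) holds for regular $g$, up to a factor $\log^{(m)}n$ with $m$ arbitrary | Theorem 2 |
| Ergodic | Any given $g=o(n)$, for a suitable $Z$ | Proposition 6 |

In Section 2 we bound $M_2(2^k)/2^k$ by a summable sequence evaluated at a random level $V_k$, whose law does not depend on $F$. To beat (1), this level would have to remain near a sparse set of values as $k$ grows. In Section 3 we show that the quantiles of $V_k$ must advance at average speed nearly $1$ and cannot advance much faster than $1$. They therefore have little time to remain anywhere. Section 4 contains the main theorem, and Section 5 shows what fails when its hypotheses are dropped.

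## 2 Reducing to Crossing Levels

In Sections 2–4 we assume $r_n\to0$. Then $\bar r=\sup_{j\ne0}|r_j|<1$, because $|r_j|=1$ would force the same at every multiple of $j$.

We write $\varphi$ for the normal density and $\bar\Phi=1-\Phi$. We also put $u_v=\sqrt{2v\log2}$, so that $\varphi(u_v)=2^{-v}/\sqrt{2\pi}$. The letters $C,c$ denote positive constants that do not depend on $n,k,K$ or $s$.

**Definition 1.** For $j\neq0$, the *crossing level* of index $j$ is

$$Y_j=\frac{Z_j-r_jZ_0}{1-r_j}.$$

For a finite set $I$ of non-zero integers, define $V_I\ge0$ by $u_{V_I}=\max(0,\max_{j\in I}Y_j)$. We write $V_k$ when $I=\{j:0<|j|\le2^k\}$.

The family $(Y_j)$ is Gaussian and independent of $Z_0$, with $\operatorname{Var}Y_j=(1+r_j)/(1-r_j)$. Moreover,

$$Z_0-Z_j=(1-r_j)(Z_0-Y_j). \tag{2}$$

Thus $Z_0$ exceeds $Z_j$ exactly when it exceeds $Y_j$.

**Proposition 1** (Proof in Appendix A.1). *For every finite-mean $F$ there are summable sequences $0\le b_i\le\mu$ and $d_k\ge0$ such that, for all $k\ge1$,*

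$$\frac{M_2(2^k)}{2^k}\le \mathbb E\big[b_{\lfloor V_k\rfloor}\big]+d_k .$$

## 3 Asymptotic Behavior of $M_2^F(n)$

For independent samples, the numbers $M_2(2^k)/2^k$ are summable [4]. Equivalently, their means over the blocks $K\le k<2K$, with $K$ a power of two, have the form $A_K/K$ with $\sum_KA_K<\infty$. We prove a version with medians in place of means.

**Theorem 1** (Proof in Appendix A.5). *Suppose that $r_n\to0$ and that $F$ has finite mean. There are numbers $A_K\ge0$, indexed by the powers of two, with $\sum_KA_K<\infty$ and the following property. For every $m\ge1$ and all large $K$, at least half of the integers $k\in[K,2K)$ satisfy*

$$\frac{M_2(2^k)}{2^k}\le\frac{A_K}{K}\,\log^{(m)}(2^K).$$

*If $r_n\log^*n\to0$, the factor $\log^{(m)}(2^K)$ can be removed.*

The proof has four steps. We locate $V_k$, bound the speed of its quantiles, control the contribution of one range of quantiles, and add up the ranges. In the three lemmas, $K$ is any sufficiently large integer, and

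$$\rho=\max\Big(\frac1{\log K},\ \sup_{j\ge K}|r_j|\Big),\qquad \beta=\frac1{1-2\rho}.$$

Note that $\rho\to0$ as $K\to\infty$.

**Lemma 2** (Proof in Appendix A.2). *If $K\le k\le2K$ and $2^k/K\le|I|\le2^{k+1}$, then*

$$\mathbb P\big[\,|V_I-k|>4\rho k\,\big]\le K^{-3}.$$

For $s>0$ let $q_k(s)=\inf\{v:\mathbb P[V_k\le v]\ge e^{-s}\}$, and let $q_k(0)=\infty$. Lemma 2 gives

$$|q_k(s)-k|\le4\rho k\qquad\text{for } K\le k\le 2K,\quad 1\le s\le2\log K+1. \tag{3}$$

The variable $V_k$ has no atoms in $(0,\infty)$. Hence $\mathbb P[V_k\le q_k(s)]=e^{-s}$ for these $k$ and for $0\le s\le 2\log K+1$.

The next lemma is the speed limit. It comes from stationarity and the fact that local maxima cannot be close together.

**Lemma 3** (Proof in Appendix A.3). *If $K\le k\le k'\le2K$ and $1\le s\le2\log K$, then*

$$q_{k'}(s+1)\le q_k(s)+\beta(k'-k)+Cs .$$

By these two lemmas, a quantile of $V_k$ rarely lies deep inside a set of small measure. We apply this to the set where a maximal function is large.

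**Lemma 4** (Proof in Appendix A.4). *Let $b\ge0$ be integrable on $\mathbb R$ and constant on each interval $[i,i+1)$, $i\in\mathbb Z$. Let $1\le s\le2\log K$. Then all but at most $(15\rho+\frac1{8s})K$ of the integers $k\in[K,2K)$ satisfy*

$$\mathbb E\big[b(V_k)\,\mathbf 1\{q_k(s)<V_k\le q_k(t)\}\big]\le Cs^3e^{-t}\,\frac{\|b\|_1}{K}\qquad\text{for all }0\le t<s,$$

*where $C$ does not depend on $b$ or $t$.*

## 4 Main Result

We begin with the constructions. Correlations can lower the typical maximum considerably, but the following rates remain available in expectation.

**Proposition 5** (Proof in Appendix A.6). *Suppose that $r_n\to0$. Every $g=o(n)$ is sustainable at rank $1$. Every regular $g$ satisfying (1) is sustainable at every rank.*

Theorem 1 supplies the converse.

**Theorem 2** (Proof in Appendix A.7). *Suppose that $r_n\to0$. Let $\ell\ge2$ and let $g$ be regular.*

*(a) If $g$ is sustainable at rank $\ell$, then*

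$$\sum_n\frac{g(n)}{n^2\log^{(m)}n}<\infty\qquad\text{for every }m\ge1.$$

*(b) If $r_n\log^*n\to0$, then $g$ is sustainable at rank $\ell$ if and only if $\sum_ng(n)/n^2<\infty$.*

The loss in (a) is invisible on the usual logarithmic scale of rates. Taking $m=j+1$ rules out the case $\alpha=1$ below, and hence every $\alpha\le1$. Proposition 5 covers $\alpha>1$.

**Corollary 1.** *Suppose only that $r_n\to0$. For all $\ell\ge2$ and $j\ge1$, the rate*

$$\frac{n}{\log^{(1)} n\cdots\log^{(j-1)}n\,\big(\log^{(j)}n\big)^{\alpha}}$$

*is sustainable at rank $\ell$ if and only if $\alpha>1$.*

## 5 Examples

### 5.1 Weak and Strong Correlations

Theorem 1 controls only half of the scales, and Theorem 2 assumes that $g$ is regular. Neither restriction is needed up to Berman's scale, and some restriction is needed immediately beyond it.

**Theorem 3** (Proof in Appendix A.8). *Let $\ell\ge2$.*

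*(a) If $r_n=O(1/\log n)$, then $\sum_nM_\ell(n)/n^2\le C\mu$ for every $F$. A non-decreasing $g$ is then sustainable at rank $\ell$ if and only if it satisfies (1).*

*(b) For every positive sequence $\omega_n\to\infty$, there are a finite-mean $F$ and a stationary Gaussian sequence with $r_n\to0$ and $0\le r_n\le\omega_n/\log n$ for $n\ge2$, such that $\sum_nM_\ell(n)/n^2=\infty$.*

In (b), the function $g=M_\ell$ is non-decreasing and sustainable, and it violates (1). So regularity cannot be removed from Theorem 2(b).

### 5.2 Ergodic Sequences

A stationary Gaussian sequence is mixing exactly when $r_n\to0$ [11]. Corollary 1 therefore covers every mixing Gaussian sequence. It does not extend to all ergodic ones.

**Proposition 6** (Proof in Appendix A.9). *For every $\ell$ and every $g=o(n)$, there is an ergodic stationary Gaussian sequence for which $g$ is sustainable at rank $\ell$.*

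## 6 Conclusion and Future Work

The growth barrier for the second maximum holds for every mixing Gaussian copula, well past the point where the summation argument for independent samples fails.

One gap remains. When $r_n\to0$ but $r_n\log^*n\not\to0$, we have not removed the iterated logarithm from Theorem 2(a). Our proof uses about $\log^*K$ ranges of quantiles and discards a fraction $O(\rho)$ of the scales for each. We do not know whether a Gaussian sequence can exploit this. It would also be interesting to treat non-monotone functions of Gaussian sequences.

## A Technical Appendix

The standard facts (F1)–(F6) are stated in Appendix A.10.

### A.1 Proof of Proposition 1

Let $n=2^k$ and $W=\max_{0<|j|\le n}Y_j$. Define

$$\psi(w)=\int_0^\infty\varphi(w+t)f(w+\bar rt)\,dt .$$

Since $f$ is non-decreasing, $\psi\le\mu$.

Let $B_-,B_0,B_+$ be the maxima of $Z$ over $[1-n,0]$, $[1,n]$ and $[n+1,2n]$. If $B_0<B_+$, the second largest of $X_1,\dots,X_n$ is at most $\min(f(B_0),f(B_+))$. This minimum has expectation $2M_1(n)-M_1(2n)$. The same bound applies when $B_0<B_-$.

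Otherwise, some index in $[1,n]$ dominates every index within distance $n$. By stationarity and (2), this case contributes at most

$$n\,\mathbb E\Big[\mathbf 1\{Z_0\ge W\}\,f\Big(\max_{0<|j|\le n}Z_j\Big)\Big].$$

If $Z_0=W+t$ with $t\ge0$, then (2) gives $Z_j\le W+\bar rt$ for $0<|j|\le n$. Since $Z_0$ is independent of $W$, we obtain

$$\frac{M_2(n)}n\le\mathbb E[\psi(W)]+d_k,\qquad d_k=4\Big(\frac{M_1(2^k)}{2^k}-\frac{M_1(2^{k+1})}{2^{k+1}}\Big).$$

The $d_k$ are non-negative and their sum telescopes.

Put $b_0=\mu$, and $b_i=\sup_{i\le v<i+1}\psi(u_v)$ for $i\ge1$. Then $\psi(W)\le b_{\lfloor V_k\rfloor}$, and it remains to show that $\sum_i b_i<\infty$.

For $w\ge0$, substitute $x=w+\bar rt$. Then $w\le x$ and $\varphi(w+t)\le\varphi(x)e^{-(1-\bar r)xt}$, so

$$\int_0^\infty w\,\psi(w)\,dw\le\int_0^\infty f(x)\varphi(x)\int_0^\infty xe^{-(1-\bar r)xt}\,dt\,dx\le\frac{\mu}{1-\bar r}.$$

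Equivalently, $\int_0^\infty\psi(u_v)\,dv<\infty$.

Now let $w,h\ge0$, and split the integral defining $\psi(w)$ at $t=h$. The part over $[h,\infty)$ is at most $\psi(w+h)$. The part over $[0,h]$ is at most $e^{h(w+2h)}$ times the part over $[h,2h]$. Hence

$$\psi(w)\le\big(1+e^{h(w+2h)}\big)\psi(w+h).$$

If $w=u_v$ and $w+h=u_{v'}$ with $v\le v'\le v+2$, then $h(w+2h)\le8\log2$. Therefore $b_i\le C\int_{i+1}^{i+2}\psi(u_v)\,dv$ for $i\ge1$, and these bounds are summable. $\square$

### A.2 Proof of Lemma 2

*Upper bound.* We have $\mathbb P[Y_j>u_v]\le2^{-v/\operatorname{Var}Y_j}$. All variances are at most $2/(1-\bar r)$, so

$$\mathbb P\Big[\max_{0<|j|<K}Y_j>u_{K/2}\Big]\le 2K\,2^{-cK}. \tag{4}$$

For $|j|\ge K$ the variance is at most $(1+\rho)/(1-\rho)$. At $v=(1+4\rho)k$, these indices contribute at most $2^{k+1}2^{-(1+\rho)k}$. Both bounds are $o(K^{-3})$.

*Lower bound.* Take a residue class modulo $K$ that contains the most elements of $I$, and remove the at most two elements with $|j|<K$. This leaves $N\ge2^k/K^2-2$ indices, whose pairwise correlations are at most $\rho$. By (F1), the maximum of $Z$ over them stochastically dominates

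$$\sqrt{1-\rho}\,\max_{1\le i\le N}\xi_i+\sqrt\rho\,\xi_0,$$

where the $\xi_i$ are independent standard normals.

Since $N\bar\Phi(u_k-1)\ge e^{c\sqrt K}$, the event $\max_{1\le i\le N}\xi_i<u_k-1$ has probability $o(K^{-3})$. So do the events $|\xi_0|>\log K$ and $|Z_0|>\log K$. Hence, with probability $1-o(K^{-3})$, some $j\in I$ satisfies

$$Y_j\ge\frac{\sqrt{1-\rho}\,(u_k-1)-2\log K}{1+\rho}\ge(1-2\rho)u_k .$$

The last step uses $\log K=o(\rho u_k)$. On this event $V_I\ge(1-4\rho)k$. $\square$

### A.3 Proof of Lemma 3

The case $k'=k$ is trivial, so let $k'>k$. Put $v=q_k(s)$, which is at least $K/2$ by (3). For $\Delta\ge0$ let

$$E=\{V_k\le v,\ V_{k'}>v+\Delta\},\qquad u=u_v,\qquad \delta=u_{v+\Delta}-u .$$

The event $E$ is independent of $Z_0$.

Call $i$ a *peak* if $Z_i>Z_{i+j}$ for all $0<|j|\le2^k$. Distinct peaks are more than $2^k$ apart.

Suppose that $E$ occurs and that $u<Z_0\le u+1/u$. By (2), the index $0$ is a peak. Also, some $j$ with $2^k<|j|\le2^{k'}$ has $Y_j>u+\delta$. For this $j$ we have $|r_j|\le\rho$, so

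$$Z_j=u+(1-r_j)(Y_j-u)+r_j(Z_0-u)>w,\qquad w:=u+(1-\rho)\delta-1/u .$$

Summing over $j$ and shifting each term by $-j$ gives

$$\mathbb P[E]\,\frac{c\,\varphi(u)}u\le\sum_{|j|\le2^{k'}}\mathbb P[-j\text{ is a peak},\ Z_0>w]\le\big(2^{k'-k+1}+1\big)\,\bar\Phi(w).$$

We have $2u\delta+\delta^2=2\Delta\log2$ and $u^{-2}\le\rho^2$. Therefore

$$w^2\ge u^2+(1-\rho)^2(2u\delta+\delta^2)-2-\frac{2\delta}u\ge u^2+(1-2\rho)\,2\Delta\log2-2 .$$

Since $w\ge u/2$ and $\bar\Phi(w)\le\varphi(w)/w$, it follows that

$$\mathbb P[E]\le C\,2^{\,k'-k-\Delta/\beta}.$$

Take $\Delta=\beta(k'-k)+C's$, with $C'$ large enough that the right side is at most $e^{-s}-e^{-s-1}$. Then $\mathbb P[V_{k'}\le v+\Delta]\ge e^{-s}-\mathbb P[E]\ge e^{-s-1}$, which is the claim. $\square$

### A.4 Proof of Lemma 4

*Choosing the scales.* Let $\mathcal Mb$ be the maximal function in (F3), and let

$$B=\{y:\mathcal Mb(y)>16s\|b\|_1/K\}.$$

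Then $|B|\le K/(8s)$. For $K\le k\le2K$ define

$$x_k=\max_{k\le k'\le2K}\big(q_{k'}(s+1)-\beta(k'-k)\big).$$

The definition and Lemma 3 give

$$x_{k+1}\le x_k+\beta,\qquad q_k(s+1)\le x_k\le q_k(s)+Cs. \tag{5}$$

By (3), and since $Cs\le\rho K$ for large $K$, we have $x_{2K}-x_K\ge(1-13\rho)K$.

The intervals $J_k=[x_k,x_k+\beta]$, $K\le k<2K$, cover $[x_K,x_{2K})$. Indeed, a point $y$ of this range lies in $J_k$ for the last $k$ with $x_k\le y$.

Call $k$ *good* if $J_k\not\subset B$, and let $G$ be the number of good $k$. The covering gives $(1-13\rho)K\le|B|+\beta G$. Hence $G\ge(1-15\rho)K-K/(8s)$.

*The bound at a good scale.* Pick $y\in J_k\setminus B$, and let $z=\min(x_k,q_k(s))$. By (5), we have $q_k(s+1)\le z\le q_k(s)$ and $|z-y|\le Cs$. It follows that

$$\frac1h\int_z^{z+h}b\le Cs\,\mathcal Mb(y)\le Cs^2\frac{\|b\|_1}K\qquad\text{for all }h>0. \tag{6}$$

For $h\ge1$, this follows by enlarging $[z,z+h]$ to an interval centered at $y$. For $h<1$, first bound the step function $b$ on $[z,z+1]$ by $\int_{z-1}^{z+2}b$, and then enlarge in the same way.

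Let $H(v)=\mathbb P[V_k\le v]$. By (F2), the function $w\mapsto\log\mathbb P[\max_{0<|j|\le2^k}Y_j\le w]$ is concave, and it is non-decreasing. Since $v\mapsto u_v$ is concave, so is $\log H$. Thus $\lambda=(\log H)'$ is non-negative and non-increasing on $(z,\infty)$, and

$$\int_z^\infty\lambda=-\log H(z)\le s+1 .$$

On $(z,q_k(t))$, the density of $V_k$ is $H\lambda\le e^{-t}\lambda$. The expectation in the lemma is therefore at most $e^{-t}\int_z^\infty b\lambda$. Finally, $\lambda$ is a mixture of indicators of intervals $(z,z+h)$, so (6) gives

$$\int_z^\infty b\lambda\le(s+1)\,Cs^2\,\frac{\|b\|_1}K.\qquad\square$$

### A.5 Proof of Theorem 1

Take $(b_i)$ and $(d_k)$ from Proposition 1. For a large power of two $K$, let

$$b(v)=b_{\lfloor v\rfloor}\mathbf 1\{K/2\le v<3K\},\qquad B_K=\|b\|_1,\qquad D_K=\sum_{K\le k<2K}d_k .$$

Each integer lies in at most three of the ranges $[K/2,3K)$. So both $B_K$ and $D_K$ are summable over $K$.

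Let $s_1=2\log K$ and $s_{i+1}=5\log s_i$. Let $m_*$ be the first index with $s_{m_*}<40$. For $i<m_*$ we have $18<s_{i+1}\le s_i/2$, so $\sum_{i\le m_*}1/s_i\le1$. Clearly $m_*\to\infty$ with $K$. Also $m_*=O(\log^*K)$, because $s_{i+2}\le\log s_i$ whenever $s_i$ exceeds an absolute constant.

Suppose that

$$m\le m_*\qquad\text{and}\qquad\rho m\le1/60. \tag{7}$$

Apply Lemma 4 with $(s,t)=(s_i,s_{i+1})$ for $i<m$, and with $(s,t)=(s_m,0)$. This discards at most $(15\rho m+\frac18)K\le3K/8$ values of $k$. Discard also the at most $K/8$ values with $d_k>8D_K/K$. At least half of the values remain.

The quantile ranges used cover $(q_k(s_1),\infty)$. Moreover, $\mathbb P[V_k\le q_k(s_1)]=K^{-2}$, and $\mathbb P[V_k\notin[K/2,3K)]\le K^{-3}$ by Lemma 2. So every remaining $k$ satisfies

$$\frac{M_2(2^k)}{2^k}\le\frac{2\mu}{K^2}+C\Big(s_m^3+\sum_{i<m}s_i^{-2}\Big)\frac{B_K}K+\frac{8D_K}K\le\Big(\frac{s_m}{40}\Big)^3\frac{A_K}K ,$$

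where $A_K=C'(B_K+D_K+\mu/K)$ for a large constant $C'$. These numbers are summable and do not depend on $m$.

For fixed $m$, condition (7) holds for all large $K$. Moreover $s_m=O(\log^{(m+1)}(2^K))$, so $s_m^3\le\log^{(m)}(2^K)$ eventually. This proves the first claim.

If $r_n\log^*n\to0$, then $\rho\log^*K\to0$. Hence (7) eventually holds with $m=m_*$, and then $s_m<40$. This proves the second claim. $\square$

### A.6 Proof of Proposition 5

For a summable sequence $a_i\ge0$, let

$$f(x)=\sum_{i\ge1}a_i\,\frac{\mathbf 1\{x\ge u_i\}}{\bar\Phi(u_i)} .$$

The law $F$ of $f(Z_0)$ has mean $\sum_i a_i$.

Let $2^k\le n<2^{k+1}$ with $k$ large, and take $K=k$. For a position $h\in[1,n]$, let $I=\{1-h,\dots,n-h\}\setminus\{0\}$. Let $Y_h^{(1)}\ge Y_h^{(2)}\ge\cdots$ be the ordered values of $(Y_j)_{j\in I}$, and put $Y_h^{(0)}=\infty$.

The $Z_i$ are almost surely distinct. By (2), $Z_0$ has rank $\ell$ among the indices $I\cup\{0\}$ exactly when $\ell-1$ of these $Y_j$ exceed it. Stationarity and independence give

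$$M_\ell(n)=\sum_{h=1}^n\mathbb E\int_{Y_h^{(\ell)}}^{Y_h^{(\ell-1)}}f(x)\varphi(x)\,dx. \tag{8}$$

Let $I'=\{j\in I:|j|\ge K\}$. Split $I'$ into $\ell$ nearly equal parts and apply Lemma 2 to each. Together with (4), this shows that the following holds with probability $1-o(1)$, uniformly in $h$:

$$\text{the top $\ell$ values of }(Y_j)_{j\in I}\text{ have indices in }I'\text{ and lie in }(u_{k/2},u_{2k}). \tag{9}$$

*Rank one.* Let $\varepsilon_k=\sup_{n\ge2^k}g(n)/n$. Take $a_{2k}=\varepsilon_k-\varepsilon_{k+1}$, and $a_i=0$ for odd $i$. By (8) and (9),

$$M_1(n)\ge\frac n2\int_{u_{2k}}^\infty f\varphi\ge\frac{n\varepsilon_k}2\ge\frac{g(n)}2 .$$

*Higher ranks.* Take $a_i=g(2^{\lfloor i/2\rfloor})/2^{\lfloor i/2\rfloor}$. This is summable by (1) and Cauchy condensation. For $i\le v<i+1$,

$$f(u_v)\varphi(u_v)\ge\frac{a_i\,\varphi(u_i)}{2\bar\Phi(u_i)}\ge\frac{a_iu_i}2 .$$

By regularity, $f\varphi\ge c\sqrt k\,g(n)/n$ on $(u_{k/2},u_{2k})$. In view of (8), it suffices to show that, with probability at least $1/2$, (9) holds and $Y_h^{(\ell-1)}-Y_h^{(\ell)}\ge c/\sqrt k$.

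Fix $j\in I'$. For every other $j'\in I'$, the regression coefficient of $Y_{j'}$ on $Y_j$ is

$$\gamma_{j'}=\frac{r_{j-j'}-r_jr_{j'}}{(1+r_j)(1-r_{j'})}\le\bar r+O(\rho)\le1-\kappa,\qquad \kappa=\frac{1-\bar r}2 .$$

As in (2), write $Y_j-Y_{j'}=(1-\gamma_{j'})(Y_j-T_{j'})$, where the family $(T_{j'})$ is independent of $Y_j$. Let $T$ be its $(\ell-1)$-th largest member. Then $Y_j$ is among the top $\ell-1$ values on $I'$ exactly when $Y_j>T$.

Let $0<\delta\le\kappa$. Suppose that (9) holds, that $Y_j$ has rank $\ell-1$, and that the next value is within $\delta$ of it. Then $T<Y_j\le T+\delta/\kappa$ and $T\le u_{2k}$.

The hazard rate of $Y_j$ is at most $C\sqrt k$ on $(-\infty,u_{2k}+1]$. Conditioning on $T$, we see that this event has probability at most $C\sqrt k\,\delta\,\mathbb P[Y_j>T]$. The probabilities $\mathbb P[Y_j>T]$ sum to $\ell-1$ over $j\in I'$. Hence

$$\mathbb P\big[\text{(9) holds and }Y_h^{(\ell-1)}-Y_h^{(\ell)}\le\delta\big]\le C\ell\sqrt k\,\delta .$$

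Taking $\delta=c/\sqrt k$ with $c$ small finishes the proof. $\square$

### A.7 Proof of Theorem 2

Suppose that $g$ is sustainable at rank $\ell$, and put $a(n)=g(n)/n$. Since $M_\ell\le M_2$, Theorem 1 gives, for every large power of two $K$, some $k\in[K,2K)$ with

$$a(2^{2K})\le a(2^k)\le\frac{CA_K}K\log^{(m)}(2^K).$$

Hence

$$\sum_{2^{2K}\le n<2^{4K}}\frac{g(n)}{n^2\log^{(m)}n}\le\frac{CK\,a(2^{2K})}{\log^{(m)}(2^K)}\le CA_K .$$

Summing over $K$ proves (a).

Under the hypothesis of (b), the same computation holds without the iterated logarithms, so (1) is necessary. It is sufficient by Proposition 5. $\square$

### A.8 Proof of Theorem 3

Let $N_n(w)$ be the number of $i\in[1,n]$ with $Z_i>w$, and write $p=\bar\Phi(w)$.

**Part (a).** Define $\eta>0$ by $2/(1+\bar r)=1+2\eta$. We bound $\mathbb P[Z_0>w,Z_j>w]$ by (F4). The lags $1\le j\le p^{-\eta}$ contribute at most $p^{1+\eta}$ in total. Each larger lag has $|r_j|\le C/\log(1/p)$, so it contributes at most $Cp^2$. Thus

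$$\mathbb E\big[N_n(w)(N_n(w)-1)\big]\le C\big(np^{1+\eta}+n^2p^2\big). \tag{10}$$

It follows that

$$\sum_n\frac{\mathbb P[N_n(w)\ge2]}{n^2}\le C\sum_{n\le1/p}\Big(\frac{p^{1+\eta}}n+p^2\Big)+\sum_{n>1/p}\frac1{n^2}\le Cp .$$

Integrating over the level sets of $f$ gives $\sum_nM_2(n)/n^2\le C\mu$. In particular, (1) is necessary.

Conversely, let $g$ be non-decreasing and satisfy (1). For large $k$ choose $w_k$ with $\bar\Phi(w_k)=2\ell\,2^{-k}$, and let $f(x)=\sum_kg(2^{k+1})\mathbf 1\{x>w_k\}$. The mean is finite by (1).

The count $N_{2^k}(w_k)$ has mean $2\ell$, and its second moment is bounded by (10). By the Paley–Zygmund inequality, it is at least $\ell$ with probability at least $c$. So $M_\ell(n)\ge cg(n)$ for $2^k\le n<2^{k+1}$.

**Part (b).** The constants in this part are absolute.

*Step 1: a random intensity.* Let $G(t)=B(t+1)-B(t)$, where $B$ is a two-sided Brownian motion. This stationary process has correlation $(1-|t|)^+$. For large $D$ put

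$$\Lambda_t=\int_0^te^{\sqrt D\,G(x)-D/2}\,dx,\qquad\text{so that }\ \mathbb E\Lambda_1=1 .$$

Let $\tilde{\mathbb P}$ have density $\Lambda_1$ with respect to $\mathbb P$. Exponential tilting shifts a Gaussian process by its covariance. Hence, under $\tilde{\mathbb P}$, the variable $\Lambda_1$ has the law that

$$\int_0^1e^{\sqrt D\,G(x)+D/2-D|x-U|}\,dx$$

has under $\mathbb P$, where $U$ is uniform on $[0,1]$ and independent of $G$.

The logarithm of this integral differs from $D/2$ by at most $\sqrt D\sup_{[0,1]}|G|+\log(2D)$. By pigeonholing, there is $y=D/2+O(\sqrt D)$ with $\tilde{\mathbb P}[y\le\log\Lambda_1\le y+1]\ge c/\sqrt D$.

Put $\lambda=e^{-y}$ and $\pi=\mathbb P[\lambda\Lambda_1\ge1]$. Undoing the tilt, and using Markov's inequality for the upper bound, we get

$$c\lambda/\sqrt D\le\pi\le\lambda .$$

The restrictions of $G$ to $[0,1],[2,3],\dots$ are independent. Therefore

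$$\mathbb P[\lambda\Lambda_t\ge1]\ge1-e^{-\pi t/3}\ge\frac{c\lambda t}{\sqrt D}\qquad\text{for }2\le t\le1/\lambda. \tag{11}$$

*Step 2: one perturbation.* Let $Z'$ be a finitely dependent stationary standard Gaussian sequence, independent of $G$. For a large integer $R$, put $\varepsilon=D/(2\log R)$ and

$$Z_j=\sqrt{1-\varepsilon}\,Z'_j+\sqrt\varepsilon\,G(j/R).$$

Choose $w$ with $\bar\Phi(w)=\lambda/R$, so that $w^2\sim2\log R$.

Condition on $G$, fix $t$, and let $R\to\infty$. Uniformly in $1\le j\le tR$, the event $Z_j>w$ says that

$$Z'_j>w+\frac{D/2-\sqrt D\,G(j/R)+o(1)}{w}.$$

Its conditional probability is $(1+o(1))\frac\lambda Re^{\sqrt DG(j/R)-D/2}$. By (F4), two such events occur together with probability $o(1/R)$. By (F5), the count $N_{\lfloor tR\rfloor}(w)$ converges conditionally to a Poisson variable with mean $\lambda\Lambda_t$.

A Poisson variable with mean at least $1$ is at least $i$ with probability at least $1/(e\,i!)$. So Fatou's lemma and (11) give, for each $i\ge1$,

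$$\liminf_{R\to\infty}\frac1{\bar\Phi(w)}\sum_{n\le R/\lambda}\frac{\mathbb P[N_n(w)\ge i]}{n^2}\ge\frac1{e\,i!\,\lambda}\int_2^{1/\lambda}\frac{\mathbb P[\lambda\Lambda_t\ge1]}{t^2}\,dt\ge\frac{c\sqrt D}{i!}.$$

*Step 3: iteration.* Start from an independent sequence and apply Step 2 repeatedly. Each output is again finitely dependent. At stage $i$, choose $D_i$ and then $R_i$ so large that

$$\sum_{n\le R_i/\lambda_i}\frac{\mathbb P[N_n(w_i)\ge i]}{n^2}>2^i\,\bar\Phi(w_i). \tag{12}$$

Stage $i$ changes each correlation by at most $\varepsilon_i$. The left side of (12) is a continuous function of finitely many correlations. By taking the later $R_i$ large, we ensure that $\sum_i\varepsilon_i<\infty$ and that every inequality (12) holds for the limiting correlations.

Since $\omega_n\to\infty$, taking $R_i$ large also ensures that $\varepsilon_i\le2^{-i}\omega_n/\log n$ for all $2\le n\le R_i$. The limiting correlations then satisfy

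$$0\le r_n\le\sum_{i:R_i>n}\varepsilon_i\le\frac{\omega_n}{\log n}\qquad(n\ge2),$$

and the middle sum tends to zero.

Finally, let $f(x)=\sum_i2^{-i}\mathbf 1\{x>w_i\}/\bar\Phi(w_i)$, so that $\mu=1$. By (12), each term with $i\ge\ell$ contributes at least $1$ to $\sum_nM_\ell(n)/n^2$. $\square$

### A.9 Proof of Proposition 6

The constants here depend only on $\ell$. We construct stationary standard Gaussian sequences $Z^{(i)}$ and integers $n_i$. The correlations of $Z^{(i)}$ will lie in $[0,1)$ at non-zero lags and vanish at lags $n_i$ and above. Start with $Z^{(0)}$ independent and $n_0=1$.

At stage $i$, let $q=2n_{i-1}$ and let $L$ be a large integer. Put

$$Z^{(i)}_j=\frac1{\sqrt L}\sum_{a=0}^{L-1}Z^{(i-1)}_{j+aq},\qquad w=w_i=\sqrt L,\qquad p=\bar\Phi(w),\qquad n_i=\lceil1/p\rceil .$$

For $|b|\le q/2$, the new correlation at lag $aq+b$ is $(1-|a|/L)^+r_b^{(i-1)}$. So the correlations are unchanged at lags up to $n_{i-1}$, and they vanish from lag $qL$ on.

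Take $L\ge2\ell$ so large that $n_i\ge iqL$ and that $g(n)\le2^{-i-1}n$ for all $n\ge n_i$. The limiting correlations define a sequence $Z$ that agrees in law with $Z^{(i)}$ on windows of length $n_i$. It is ergodic by (F6), because $\sum_{j=1}^{n_i}r_j^2\le qL\le n_i/i$.

*Second moment.* We apply (F4) with $p\le e^{-L/2}$ to the lags below $n_i$.

- At lag $aq$ with $1\le a\le L$, the probability of two exceedances of $w$ is at most $p^{1+a/(2L)}\le pe^{-a/4}$.
- At the other lags below $qL$, the correlations are bounded away from $1$ uniformly in $L$. For $L$ large, these lags contribute at most $p$ in total.
- Each larger lag contributes $p^2$.

Thus $\mathbb E[N_n(w)^2]\le Cnp$ for $n\le n_i$.

*Clusters.* Let $E_j$ be the event that $Z_{j+aq}>w$ for all $0\le a<\ell$. Write $Z_{aq}=(1-a/L)Z_0+\zeta_a$. The $\zeta_a$ are independent of $Z_0$, and $\operatorname{Var}(w\zeta_a)\le2a$. If $Z_0>w+t/w$ with $t>0$, then

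$$w(Z_{aq}-w)\ge t/2-a+w\zeta_a .$$

Choosing $t$ large in terms of $\ell$ gives $\mathbb P[E_j]\ge\frac12\bar\Phi(w+t/w)\ge cp$.

Let $4\ell n_{i-1}\le n\le n_i$, and let $S$ count the $j\in[1,n/2]$ for which $E_j$ occurs. Then $S\le N_n(w)$ and $\mathbb ES\ge cnp$. By the Cauchy–Schwarz inequality,

$$\mathbb P[N_n(w)\ge\ell]\ge\mathbb P[S>0]\ge\frac{(\mathbb ES)^2}{\mathbb E[S^2]}\ge cnp .$$

Now take $f(x)=\sum_i2^{-i}\mathbf 1\{x>w_i\}/\bar\Phi(w_i)$, so that $\mu=1$. Then $M_\ell(n)\ge c2^{-i}n$ on this range of $n$. Since $M_\ell$ is non-decreasing, the same bound holds with a smaller $c$ for $4\ell n_{i-1}\le n\le4\ell n_i$. For $i\ge2$ we have $g(n)\le2^{-i}n$ on that range. Hence $M_\ell(n)\ge cg(n)$ for all large $n$. $\square$

### A.10 Auxiliary Results

**(F1) Slepian's inequality** [16]. Let $\xi$ and $\xi'$ be centered Gaussian vectors with unit variances and $\mathbb E[\xi_i\xi_j]\le\mathbb E[\xi'_i\xi'_j]$ for all $i,j$. Then $\max_i\xi_i$ stochastically dominates $\max_i\xi'_i$.

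**(F2) Log-concavity** [15]. Every Gaussian measure $\gamma$ on $\mathbb R^d$ satisfies $\gamma(\theta A+(1-\theta)B)\ge\gamma(A)^\theta\gamma(B)^{1-\theta}$ for closed convex sets $A,B$ and $0<\theta<1$.

**(F3) The Hardy–Littlewood maximal inequality** [7]. For integrable $b\ge0$, let $\mathcal Mb(y)=\sup_{h>0}\frac1{2h}\int_{y-h}^{y+h}b$. Then $|\{\mathcal Mb>a\}|\le2\|b\|_1/a$ for all $a>0$.

**(F4) Hypercontractivity** [13]. If $\xi,\xi'$ are jointly Gaussian standard normals with correlation $r$, then $\mathbb P[\xi>w,\xi'>w]\le\bar\Phi(w)^{2/(1+|r|)}$.

**(F5) Poisson approximation** [1]. Let $E_1,\dots,E_n$ be events such that each $E_i$ is independent of the family $\{E_j:|j-i|>d\}$. Consider the number of events that occur. Its total variation distance from the Poisson law with the same mean is at most

$$2\sum_{|i-j|\le d}\mathbb P[E_i]\,\mathbb P[E_j]+2\sum_{0<|i-j|\le d}\mathbb P[E_i\cap E_j].$$

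**(F6) Ergodicity** [11]. A stationary Gaussian sequence is ergodic if and only if its spectral measure has no atoms. By Wiener's lemma, this is equivalent to $\liminf_n\frac1n\sum_{j=1}^nr_j^2=0$.
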